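# A Square-Root Ceiling on Node Degree in Local Constraint-Based Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local constraint-based algorithms such as PC and MaxMin keep an edge only if it survives conditioning on every subset of the neighbors of either endpoint. Mahdi and Mezey (2013) identified two reasons why this rule loses true edges at high degree nodes: multiple testing and vanishing dependence coefficients. We ask how many neighbors a node can keep when learning from $n$ Gaussian samples. Either effect alone would allow order $n$. We prove that together they allow only order $\sqrt n$, for every graph and every choice of weights in which each variable owes a fixed fraction of its variance to its own noise. For independent parents, and for conditionally independent children, the exact ceiling is $(1+o(1))\sqrt{2\pi n}$. Neither stronger edges nor a more liberal significance level raises it. We also prove that each of the two skeleton components of the light mutual min (LMM) algorithm can pass this ceiling. In particular, at a hub of degree much larger than $\sqrt n$, multiplying the evidence from the two sides of an edge gives an area under the ROC curve tending to one, while taking the minimum gives an area tending to zero.

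**Keywords:** Bayesian networks, skeleton, constraint-based learning, multiple testing, hubs

## 1. Introduction

Constraint-based methods recover the skeleton of a Bayesian network (BN) by searching, for each pair of variables, for a set that makes the pair conditionally independent. The PC algorithm (Spirtes et al., 2001) and the MaxMin algorithm (Tsamardinos et al., 2006) confine this search to the current neighbors of the two variables. Both are correct for a fixed faithful network as the sample grows. Many networks of interest, however, have hubs whose degree is not negligible relative to the sample size.

Mahdi and Mezey (2013, Section 5.2) give two explanations for the loss of true edges at hubs. The first is multiple testing: an edge at a node of degree $q$ must pass $2^{q-1}$ tests. The second is vanishing dependence: conditioning on some neighbors can weaken the partial correlation with the others. Their LMM algorithm lets a node remain unaware of some of its edges, and it ranks edges by the product of two one-sided posteriors. The evidence for these devices is empirical.

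This raises a quantitative question. How large a neighborhood can a local algorithm return from $n$ samples, even when the network is as favorable as possible? One might expect the answer to depend mainly on the strength of the edges and on the significance level. We show that the two effects interact to produce a ceiling that neither of these can lift.

## 2. Contribution

Our main result bounds the degree of every node in the output by $C\sqrt n$ (Theorem 4). The constant grows only logarithmically as the noise fraction of the variables decreases. No assumption is made on sparsity, faithfulness, or the condition number. Local algorithms therefore need $n=\Omega(q^2)$ samples for *every* such network with a node of degree $q$.

For the parents or the children of a node in a polytree, we find the sharp constant $\sqrt{2\pi}$. We also determine how it changes when conditioning sets are limited to $\kappa\sqrt n$ variables (Theorem 5). Finally, we show that the joint criterion of LMM (Theorem 7) and its relaxation of constraints (Proposition 8) can each handle hubs far above the ceiling.

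Section 3 fixes notation, and Section 4 reviews the algorithms and earlier bounds. Section 5 states the ceiling, and Section 6 turns to LMM. All proofs are in the Appendix.

## 3. Definitions and Preliminaries

The data are $n$ independent samples of a nondegenerate Gaussian vector $(X_1,\dots,X_p)$. We write $\hat\rho_{ij|Z}$ for a sample partial correlation, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Definition 1 (Retainable Set)** *A set $S$ not containing $i$ is $z$-retainable at $i$ if*
$$|\hat\rho_{ij|Z}|>z/\sqrt n\qquad\text{for all } j\in S \text{ and all } Z\subseteq S\setminus\{j\}.$$
*It is $z$-retainable up to order $\ell$ if this is required only for $|Z|\le\ell$.*

Subsets of a retainable set are retainable. The members of $S$ need not be true neighbors of $i$.

**Definition 2 (Noise Fraction)** *A Gaussian BN has noise fraction at least $\eta$ if $\mathrm{Var}(X_k\mid X_{pa(k)})\ge\eta\,\mathrm{Var}(X_k)$ for every $k$.*

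Following Mahdi and Mezey (2013), the posterior probability of dependence is
$$P(\hat\rho_{ij|Z})=\Big[1+\frac{2\pi_0}{\pi_A}f_0(\hat\rho_{ij|Z})\Big]^{-1},\qquad f_0(\rho)=\frac{\Gamma(d/2)\,(1-\rho^2)^{(d-3)/2}}{\sqrt\pi\,\Gamma((d-1)/2)},\tag{1}$$
where $d=n-|Z|-1$. The priors $\pi_0,\pi_A$ are bounded away from zero, and only sets with $d\ge3$ are used. The value $f_0(0)$ increases with $d$ and is asymptotic to $\sqrt{d/2\pi}$.

**Definition 3 (One-Sided and Joint CPPD)** *Let $CP_i$ be the set of neighbors of which $i$ is aware. The one-sided conditional posterior probability of dependence (CPPD) of $i$ on $j$ is the minimum of $P(\hat\rho_{ij|Z})$ over $Z\subseteq CP_i\setminus\{j\}$. The joint CPPD of a pair is the product of its two one-sided values.*

## 4. Local Constraint-Based Algorithms

When PC stops, each remaining edge has passed the test for every subset of the final neighbors of either endpoint. The same holds for MaxMin, and the skeleton of MaxMin hill climbing is a subgraph of the MaxMin skeleton. Fisher's test at level $\alpha$ passes an edge only if $|\hat\rho|>\tanh(z_\alpha/\sqrt n)$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Hence any set of at most $n/2$ output neighbors of a node is $z$-retainable with $z=\min(z_\alpha,1)/2$. The same $z$ serves for all smaller levels.

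LMM, in its simplified form with threshold $\gamma$, adds the pair of highest joint CPPD while that value is at least $\gamma$. It then deletes the edge of lowest joint CPPD until all edges exceed $\gamma$. An endpoint becomes aware of a new edge unless its one-sided CPPD is lower than that of the other endpoint by at least a tolerance $\omega$. For fixed $\gamma>0$, Equation (1) shows that the retainability statement above also holds for each final set $CP_i$ when $n$ is large. For $\omega=1$, this set is the whole output neighborhood.

Earlier analyses do not give a ceiling of the kind we seek. Tsamardinos and Brown (2008) discuss multiple testing in local learning. Kalisch and Bühlmann (2007) prove consistency of PC for degrees $O(n^{1-b})$, $b>0$, under strong faithfulness. Uhler et al. (2013) show that strong faithfulness often fails for randomly chosen weights, which leaves open what favorable weights can achieve. Minimax lower bounds, such as the bound of order $q\log(p/q)$ of Gao et al. (2022), concern the hardest network in a class. The lower bound of Franquesa Monés et al. (2026) concerns the number of tests. Sondhi and Shojaie (2019) and Wang et al. (2024) show that tests of bounded order can learn certain networks with hubs, so the ceiling belongs to the local rule and not to the estimation problem.

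The closest ideas come from regression. Tosh et al. (2021) review bounds on how many weakly related variables can have large population effects on one outcome. Retainability resembles robustness in extreme bounds analysis (Leamer, 1983), for which Knaeble and Dutter (2015) give deterministic conditions on sign reversal. Berk et al. (2013) and Bachoc et al. (2018) bound the largest estimation error over all submodels. Their lower bounds, for specially constructed fixed designs, select covariates whose noise terms reinforce each other. We apply the same selection idea to the chance correlations within a random design.

## 5. The Degree Ceiling when Learning from Small Sample Data

### 5.1 Interaction of Multiple Testing and Vanishing Dependence

We begin with an informal calculation, which the proofs do not use. Let a hub $h$ have $q$ children $X_k=\beta X_h+e_k$, with $X_h$ and the $e_k$ independent standard normal. The true partial correlations of the edges are at least of order $q^{-1/2}$, so vanishing dependence alone would allow $q$ of order $n$. If they were bounded away from zero, a union bound over all tests would also allow $q$ of order $n$.

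Now let $g_{jk}/\sqrt n$ be the sample correlation of $e_j$ and $e_k$. To first order,
$$\hat\rho_{hj|Z}\approx\frac{\beta}{\sqrt{1+(|Z|+1)\beta^2}}\Big(1-\frac1{\sqrt n}\sum_{k\in Z}g_{jk}\Big).$$
One of the tested sets is $Z=\{k:g_{jk}>0\}$, for which the sum is about $q/\sqrt{2\pi}$. The bracket therefore reaches zero at $q=\sqrt{2\pi n}$, whatever the value of $\beta$.

A general proof must handle correlated neighbors, unequal weights, and neighbor sets chosen from the data. It must also show that some test lands inside the acceptance interval, since a change of sign alone does not delete an edge.

### 5.2 General Networks

**Theorem 4 (Square-Root Ceiling)** *There are absolute constants $C,c>0$ with the following property. Let the BN have noise fraction at least $\eta$, let $0<z\le1$, and let the integer $m$ satisfy*
$$m\ge\frac{C\log(e/\eta)}{z}\sqrt n,\qquad m\log p\le cn.$$
*Then, with probability at least $1-e^{-cn}$, no node has a $z$-retainable set of size $m$.*

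Thus, for fixed $\eta$ and $\alpha$ and $\log p=o(\sqrt n)$, the outputs of PC, MaxMin and MaxMin hill climbing have maximum degree $O(\sqrt n)$. Some restriction on near-deterministic relations is necessary.

**Proposition 6** *There are nondegenerate Gaussian distributions, one for each $n$, in which with probability tending to one a node $i$ has a set $S$ of size $\lfloor n/2\rfloor$ with $|\hat\rho_{ij|Z}|>1/2$ for all $j\in S$ and $Z\subseteq S\setminus\{j\}$.*

### 5.3 The Sharp Constant

For $a>0$ and $0<\kappa\le\infty$, let $\tau$ be the least nonnegative number with $a(1-\Phi(\tau))\le\kappa$, and put
$$\Psi(a,\kappa)=a\,\varphi(\tau).$$
The case $\kappa=\infty$ means that conditioning sets are unrestricted, and $\Psi(a,\infty)=a/\sqrt{2\pi}$.

**Theorem 5 (Sharp Ceiling)** *Fix $a,z>0$ and $\kappa\in(0,\infty]$, and let $m=\lceil a\sqrt n\rceil$ and $\log p=o(\sqrt n)$. Each statement holds with probability tending to one.*

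1. *Suppose $\Psi(a,\kappa)>1$. Then no node $i$ has a set of $m$ variables that is $z$-retainable up to order $\kappa\sqrt n$ and whose members are mutually independent, or mutually independent given $X_i$.*
2. *Suppose $\Psi(a,\kappa)<1$. Let the network be a star with $m$ children $X_k=\beta X_i+e_k$, or with $m$ parents and $X_i=\beta\sum_kX_k+e$. Here $\beta\ne0$ is fixed, and sources and noise terms are independent standard normal. Then all $|\hat\rho_{ij|Z}|$ with $|Z|\le\kappa\sqrt n$ exceed a positive constant times $n^{-1/4}$.*

In a polytree, the parents of a node are independent, and its children are independent given the node. An unrestricted local algorithm therefore keeps at most $(1+o(1))\sqrt{2\pi n}$ of each, for arbitrary weights. Below this value, PC with $z_\alpha=\log n$ recovers the stars of part 2 exactly: it keeps every true edge, and a union bound shows that tests of order at most one remove all false edges. The sample size threshold of PC on these stars is therefore $(1+o(1))\,q^2/(2\pi)$ for degree $q$.

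Limiting the order does not raise the ceiling unless $\kappa<\sqrt{\pi/2}$. Below that value the ceiling rises quickly. Limits of about $0.66\sqrt n$ and $0.42\sqrt n$ give ceilings of about $4.1\sqrt n$ and $19\sqrt n$.

## 6. Passing the Ceiling with Light Mutual Min

### 6.1 Joint Criterion of Conditional Dependence

The usual local rule ranks a pair by the minimum of its one-sided CPPDs. Mahdi and Mezey (2013) found in simulations that the product gives a larger area under the ROC curve (auROC). The auROC is the probability that a uniformly chosen true edge outranks a uniformly chosen non-edge, with ties counted as one half. Above the ceiling, the difference between the two criteria is as large as it can be.

**Theorem 7 (Product versus Minimum)** *Let the network be a hub with $q$ children whose correlations with the hub are bounded away from zero. Suppose $q/\sqrt n\to\infty$ and $\log q=o(\sqrt n)$, and compute the CPPDs from the true neighbor sets. Then the auROC of the joint CPPD tends to one in probability, and the auROC of the minimum tends to zero.*

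The reason is that the posterior (1) has a floor of order $n^{-1/2}$. Almost every true edge is driven to this floor at the hub, but stays near one at the child. A false edge is a constant factor above the floor at both ends. The minimum prefers the false edge, whereas the product compares $n^{-1/2}$ with $n^{-1}$.

### 6.2 Adaptive Reduction of Independence Testing

Under relaxation, the ceiling limits the sets $CP_i$ but need not limit the degrees. Write $I(\rho)=-\frac12\log(1-\rho^2)$.

**Proposition 8** *Let a hub have $q$ children, each with correlation $\varrho$ to the hub, where $0<\varrho^2\le1/2$ and $\log q=o(n)$. Put $\varrho_1=\varrho/\sqrt{1+\varrho^2}$ and fix $0<\theta_1<I(\varrho_1)<\theta_2$. With probability tending to one, simplified LMM with $\gamma=1-e^{-\theta_1n}$ and $\omega=e^{-\theta_2n}$ returns exactly this star.*

## 7. Conclusion

Multiple testing and vanishing dependence together limit local algorithms to degrees of order $\sqrt n$. Stronger edges do not help, because a stronger neighbor also contributes a proportionally larger chance cancellation to the other edges. The two components of LMM avoid the limit in different ways. The joint criterion prevents one saturated endpoint from deciding alone, and the relaxation prevents that endpoint from saturating.

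The constants in Theorem 4 are large, and Theorem 5 is asymptotic. Neither covers a small fixed limit on the order of the tests. Theorem 7 concerns the ranking criterion at the true neighbor sets, and Proposition 8 lets $\omega$ shrink with $n$. Whether a full run of LMM with fixed $\omega$ and $\gamma$ passes the ceiling remains open.

## Appendix A. Proofs

We use two standard facts (see Davidson and Szarek, 2001). An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\ell^2}$. The singular values of a $\nu\times s$ standard Gaussian matrix, $s\le\nu$, lie within $\sqrt s+t$ of $\sqrt\nu$ except with probability $2e^{-t^2/2}$.

### A.1 Sign Changes under Conditioning

For a positive definite matrix $A$, a vector $b$, and $j,k\notin Z$, define
$$A_{jk|Z}=A_{jk}-A_{jZ}A_{ZZ}^{-1}A_{Zk},\qquad b_{j|Z}=b_j-A_{jZ}A_{ZZ}^{-1}b_Z.$$
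Conditioning on $W$ and then on $Z$ is the same as conditioning on $W\cup Z$. In particular,
$$b_{j|Z\cup k}=b_{j|Z}-A_{jk|Z}\,b_{k|Z}/A_{kk|Z}.\tag{2}$$
Suppose $A$ is the Gram matrix of vectors $x_k$ and $b_k=\langle x_k,y\rangle$. Let $y_Z$ be the residual of $y$ on the vectors in $Z$. Then
$$\hat\rho_{yj|Z}=\frac{b_{j|Z}}{\sqrt{A_{jj|Z}}\;\|y_Z\|}.\tag{3}$$
Call $A$ *$K$-conditioned* if its eigenvalues lie in $[1/K,K]$. This property passes to principal submatrices, inverses and Schur complements. It implies $\sum_k\langle x_k,v\rangle^2\le K\|v\|^2$ for every $v$.

Let $j\notin F$. A *crossing for $j$ in $F$* is a pair $Z\subset F$, $k\in F\setminus Z$ such that
$$b_{j|Z}\,b_{j|Z\cup k}\le0,\qquad |A_{jk|Z}|\le2|A_{jk}|,\qquad |b_{k|Z}|\le2|b_k|.$$
By (2), a crossing satisfies
$$\max\big(|b_{j|Z}|,|b_{j|Z\cup k}|\big)\le\frac{|A_{jk|Z}\,b_{k|Z}|}{A_{kk|Z}}\le\frac{4|A_{jk}b_k|}{A_{kk|Z}}.\tag{4}$$

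**Lemma 9** *Suppose $F$ is nonempty and $A_{jk}b_jb_k>0$ for all $k\in F$. Suppose the numbers $|A_{jk}|$, $k\in F$, are within a factor $\Lambda$ of one another, and so are the numbers $|b_k|$. Let $\|A_{F\setminus Z,Z}A_{ZZ}^{-1}\|\le\xi$ for all $Z\subseteq F$, and let $0<\epsilon<1$. If there is no crossing for $j$ in $F$, then some $Z\subseteq F$ satisfies*
$$|F\setminus Z|\le2(\xi\Lambda/\epsilon)^2|Z|,\qquad (1-\epsilon)^2\sum_{k\in Z}\frac{|A_{jk}b_k|}{A_{kk}}<|b_j|.$$

**Proof** Changing signs of variables, assume that $b_j$, $b_k$ and $A_{jk}$ are positive for $k\in F$. Call $k\in F\setminus Z$ *steady* if $|b_{k|Z}-b_k|\le\epsilon b_k$ and $|A_{jk|Z}-A_{jk}|\le\epsilon A_{jk}$.

The vector $(b_k-b_{k|Z})_{k\in F\setminus Z}$ equals $A_{F\setminus Z,Z}A_{ZZ}^{-1}b_Z$. Its squared norm is at most $\xi^2|Z|\max_Fb_k^2$, so at most $(\xi\Lambda/\epsilon)^2|Z|$ indices violate the first condition. The same count applies to the second.

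Start from $Z=\emptyset$ and add steady indices one at a time until none remains. By (2) and $A_{kk|Z}\le A_{kk}$, adding $k$ lowers $b_{j|Z}$ by at least $(1-\epsilon)^2A_{jk}b_k/A_{kk}$. The first step to make $b_{j|Z}$ nonpositive would be a crossing. So it stays positive, and the final $Z$ satisfies both inequalities. ■

**Lemma 10** *Let $A$ be $K$-conditioned. Suppose that every $k\in F$ satisfies $A_{jk}b_jb_k>0$, $|A_{jk}|\ge\mu$ and $|b_k|\ge\theta|b_j|$, where $\mu,\theta>0$. If $\mu\theta|F|\ge528K^5$, there is a crossing for $j$ in $F$.*

**Proof** For integers $u,v\ge0$, let $F_{uv}$ contain the $k\in F$ with $|A_{jk}|/\mu\in[2^u,2^{u+1})$ and $|b_k|/(\theta|b_j|)\in[2^v,2^{v+1})$. Since $\sum2^{-u-v}=4$, some class has $|F_{uv}|\ge2^{-u-v}|F|/4$.

Apply Lemma 9 to this class with $\Lambda=2$, $\xi=K^2$ and $\epsilon=1/2$. Without a crossing, we obtain $|Z|\ge|F_{uv}|/(33K^4)$ and $|Z|\,2^{u+v}\mu\theta<4K$. These give $\mu\theta|F|<528K^5$. ■

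### A.2 Proof of the Square-Root Ceiling

Lemma 11 finds a well conditioned part of any large set of variables. Lemma 12 shows that sampling leaves many partial covariances of size at least order $n^{-1/2}$ in that part. Lemma 13 uses them to cancel an edge.

We need the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the form of Spielman and Srivastava (2012). It states that, for $0<\epsilon<1$, a matrix $T$ with $N$ columns has $\lfloor\epsilon^2\|T\|_F^2/\|T\|^2\rfloor$ columns whose Gram matrix has all eigenvalues at least $(1-\epsilon)^2\|T\|_F^2/N$. Taking $\epsilon=1/2$ and $T$ a spectral projection of rank $N/2$ gives:

> **(RI)** If at least half of the eigenvalues of a positive semidefinite $8t\times8t$ matrix are at least $\lambda$, then some $t\times t$ principal submatrix has all eigenvalues at least $\lambda/8$.

The first step of the next proof is the random conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

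**Lemma 11** *Let the noise fraction be at least $\eta$, let $L\ge2\log(1/\eta)$ be a positive integer, and let $|S|=128Ls$. There are disjoint $W_0,B\subseteq S$ with $|B|=s$ such that, after rescaling the variables, $\mathrm{Cov}(X_B\mid X_{W_0})$ has eigenvalues in $[1/200,16]$.*

**Proof** Standardize the variables. In a topological order, each member of $S$ has variance at least $\eta$ given the earlier members. The correlation matrix of $S$ therefore has determinant at least $\eta^{|S|}$.

Now order $S$ uniformly at random. Let $H(t)$ be the expectation of minus the logarithm of the variance of the $t$-th variable given its predecessors. Then $H(1)=0$, $H$ is nondecreasing, and $\sum_tH(t)\le|S|L/2$. Hence $H(|S|/2+1)\le L$. With $s_0=64s$, some $w\in\{0,s_0,\dots,(L-1)s_0\}$ thus satisfies $H(w+s_0+1)-H(w+1)\le1$.

Let $R_0$ be the correlation matrix of the variables in positions $w+1,\dots,w+s_0$, given the first $w$. Then
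$$E[-\log\det R_0]=\sum_{t=w+1}^{w+s_0}\big(H(t)-H(w+1)\big)\le s_0.$$
Fix an order with $-\log\det R_0\le s_0$. The eigenvalues of $R_0$ satisfy $\sum(\lambda-1-\log\lambda)\le s_0$. Each term is nonnegative, and a term with $\lambda<1/25$ exceeds 2. So at least half of the eigenvalues are at least $1/25$. By (RI), there is a principal submatrix $R_1\succeq I/200$ on a set $B_1$ of size $8s$.

Since $R_1$ has unit diagonal, at least half of the eigenvalues of $R_1^{-1}$ are at least $1/2$. By (RI) again, some $B\subset B_1$ of size $s$ has $I/16\preceq(R_1^{-1})_{BB}\preceq200I$. The inverse of this block is the rescaled covariance of $X_B$ given the first $w$ variables and $B_1\setminus B$. Take their union as $W_0$. ■

For the rest of this subsection, put $K=800$ and $\mu=2^{-8}/(400\sqrt n)$.

**Lemma 12** *Let $A$ be $\nu^{-1}$ times the Gram matrix of the columns of a $\nu\times s$ matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ has eigenvalues in $[1/200,16]$. Let $n/2\le\nu\le n$, and let the integer $r$ satisfy $6\sqrt n\le2r\le s\le\nu/16$. Except with probability $3e^{-n/64}$, the matrix $A$ is $K$-conditioned and has the following property:*

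> $(\ast)$ *For all disjoint $W,D$ of size $r$, fewer than a quarter of the pairs $\{j,k\}\subset D$ have $|A_{jk|W}|<\mu$.*

**Proof** The singular value bound with $t=\sqrt\nu/4$ shows that $A$ is $K$-conditioned except with probability $2e^{-n/64}$.

Fix $W$ and $D$. Condition on the columns in $W$, project them out, and reveal the residual columns of $D$ in order. Given its predecessors, column $j$ is a fixed vector plus isotropic Gaussian noise of variance at least $1/200$. Suppose that the normalized Gram matrix of the predecessors is at least $I/K$. This event depends only on the past, and it holds whenever $A$ is $K$-conditioned. On it, $(A_{jk|W})_{k<j}$ is conditionally Gaussian with covariance at least $I/(200Kn)=I/(400^2n)$. Bounding the density, any $t$ prescribed coordinates all lie in $(-\mu,\mu)$ with probability at most $(400\sqrt n\,\mu)^t=2^{-8t}$.

Put $N=\binom r2\ge2n$ and fix a collection of at least $N/4$ pairs. Multiplying over $j$, the probability that $A$ is $K$-conditioned and all these pairs are small is at most $2^{-2N}$. There are at most $2^N$ collections and $3^s$ choices of $(W,D)$. The total is at most $3^s4^{-n}\le e^{-n}$. ■

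**Lemma 13** *There is an absolute constant $C_0$ with the following property. Let $s=4K^2r$ vectors have a $K$-conditioned Gram matrix $A$ satisfying $(\ast)$, and let $r\mu\ge C_0$. Then for every $y$ outside their span, there are $j$ and $Z$ with $|\hat\rho_{yj|Z}|\le C_0/r$.*

**Proof** Normalize $\|y\|=1$ and put $b_k=\langle x_k,y\rangle$, so that $\sum b_k^2\le K$. Keep only the $2r$ indices with smallest $|b_k|$. Their squares sum to at most $1/(2K)$, so $\|y_Z\|^2\ge1/2$ for every set $Z$ of kept indices. By (3), it suffices to find $j,Z$ with $|b_{j|Z}|=O(1/r)$. We may assume that no $b_{j|Z}$ is zero.

Choose uniformly a set $W$ of $r$ kept indices, and a pair $\{j,k\}$ among the other $r$. Call this choice *regular* if
$$\mu\le|A_{jk|W}|\le4K/\sqrt r,\qquad |b_{j|W}|,\,|b_{k|W}|\le4K/\sqrt r.$$
By $(\ast)$, the lower bound fails with probability at most $1/4$. Since $\sum_kA_{jk|W}^2\le K^2$ for each $j$, the first upper bound fails with probability at most $1/8$. Since $\sum_kb_{k|W}^2\le K$, the remaining bounds fail with probability at most $1/8$. So the choice is regular with probability at least $1/2$.

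Label each pair so that $|b_{j|W}|\le|b_{k|W}|$. Call a regular choice *positive* or *negative* according to the sign of $A_{jk|W}b_{j|W}b_{k|W}$. One of the two types has probability at least $1/4$.

*Case 1: positive choices have probability at least $1/4$.* By averaging, some $W$ and $j$ form positive choices with at least $(r-1)/8$ indices $k$. Apply Lemma 10, with $\theta=1$, to the matrix and vector conditioned on $W$. It gives a crossing, and (4) with regularity gives $|b_{j|W\cup Z}|=O(1/r)$.

*Case 2: negative choices have probability at least $1/4$.* Here we cancel the edge by removing variables from the conditioning set. The same random choice is obtained by picking $U=W\cup\{j,k\}$ first and then a pair in $U$. Hence some $U$ and $j$ form negative choices with at least $(r+1)/8$ indices $k$. Put $A^*=A_{UU}^{-1}$ and $b^*=A^*b_U$.

Consider one such $k$, with $W=U\setminus\{j,k\}$. Change signs so that $b_{j|W},b_{k|W}>0$, and write $A_{jk|W}=-g<0$. With $\Delta=A_{jj|W}A_{kk|W}-g^2\in[K^{-2},K^2]$, block inversion gives
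$$A^*_{jk}=\frac g\Delta,\qquad b^*_j=\frac{A_{kk|W}b_{j|W}+g\,b_{k|W}}\Delta,\qquad b^*_k=\frac{A_{jj|W}b_{k|W}+g\,b_{j|W}}\Delta.$$
The following consequences do not depend on the sign changes:
$$A^*_{jk}b^*_jb^*_k>0,\qquad |A^*_{jk}|\ge\frac\mu{K^2},\qquad |b^*_k|\ge\frac{|b^*_j|}{2K^2},\qquad |A^*_{jk}b^*_k|=O(1/r).$$
Lemma 10 and (4), applied to $(A^*,b^*)$, now give $Z\subset U\setminus\{j\}$ with $|b^*_{j|Z}|=O(1/r)$.

Put $U'=U\setminus Z$. Substituting $b^*=A^*b_U$ shows that
$$b^*_{U'}-A^*_{U'Z}(A^*_{ZZ})^{-1}b^*_Z=\big(A^*_{U'U'}-A^*_{U'Z}(A^*_{ZZ})^{-1}A^*_{ZU'}\big)b_{U'}=A_{U'U'}^{-1}b_{U'}.$$
Coordinate $j$ of this identity reads $b^*_{j|Z}=b_{j|U'\setminus j}/A_{jj|U'\setminus j}$. Therefore $|b_{j|U'\setminus j}|=O(1/r)$. ■

**Proof of Theorem 4** We may assume $p>m$. Take $r=\lceil C_1\sqrt n/z\rceil$, with the absolute constant $C_1\ge3$ large enough that $r\mu\ge C_0$ and $C_0/r\le z/\sqrt n$. Put $s=4K^2r$, $L=\lceil2\log(e/\eta)\rceil$ and $m_0=128Ls$. For large $C$ we have $m_0\le m$, so it suffices to exclude retainable sets of size $m_0$.

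Fix $S$ of this size and take $W_0,B$ from Lemma 11. They do not depend on the data. After projecting out the constant vector and the columns in $W_0$, the rescaled columns of $B$ satisfy the hypotheses of Lemma 12 with $\nu=n-1-|W_0|$. The size conditions hold because $m_0\le cn$ with $c$ small.

On the event of Lemma 12, Lemma 13 applies to the residual column of every $i\notin S$. It gives $j\in B$ and $Z\subseteq B\setminus\{j\}$ with $|\hat\rho_{ij|W_0\cup Z}|\le z/\sqrt n$. Thus $S$ is retainable at no node. A union bound over $S$ gives failure probability at most $3p^{m_0}e^{-n/64}$. The hypotheses force $n\ge(C/c)^2$, so this is at most $e^{-cn}$ for small $c$. ■

### A.3 Proof of the Sharp Ceiling

We first put the two kinds of neighbor set in a common form. Let $y$ be the centered column of $i$, and divide all inner products by the number $\nu$ given below.

- If the members of $S$ are independent, scale them to unit variance and put $\nu=n-1$. Let $A$ be the Gram matrix of their centered columns $x_k$, and let $b_k=\langle x_k,y\rangle$.
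- If they are independent given $X_i$, scale them to unit conditional variance and put $\nu=n-2$. Let $b_k=\langle x_k,y\rangle/\|y\|^2$, and let $A$ be the Gram matrix of the vectors $x_k-b_ky$.

In both cases $A$ is distributed as $(u_j^\top u_k/\nu)_{j,k}$ for independent standard Gaussian vectors $u_k\in\mathbb R^\nu$. Put $Q(Z)=b_Z^\top A_{ZZ}^{-1}b_Z$, so that
$$Q(Z\cup k)-Q(Z)=b_{k|Z}^2/A_{kk|Z}.\tag{5}$$
Then
$$\hat\rho_{ij|Z}=\frac{b_{j|Z}}{\sqrt{A_{jj|Z}\,V_{j,Z}}},\qquad V_{j,Z}=\begin{cases}\|y\|^2-Q(Z)&\text{in the first case,}\\ \|y\|^{-2}+Q(Z\cup j)&\text{in the second.}\end{cases}\tag{6}$$
The first formula is (3), and there $\|y\|^2\ge Q(S)$. For the second, let $U=Z\cup j$. The inverse of the Gram matrix of $(y,x_U)$ has diagonal blocks $\|y\|^{-2}+Q(U)$ and $A_{UU}^{-1}$, and off-diagonal block $-A_{UU}^{-1}b_U$, which gives (6).

**Lemma 14** *Fix $\epsilon>0$. Under the hypotheses of Theorem 5, the following hold with probability tending to one, uniformly over all the matrices $A$ above with $|S|=m$.*

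1. $\|A-I\|=o(1)$.
2. *For all signs $\sigma_k$ and every partition of $S$ into $J,M,T$ of sizes at least $\epsilon m$, there is $j\in J$ such that the empirical distributions of $\sqrt n\,\sigma_j\sigma_kA_{jk}$ over $k\in M$ and over $k\in T$ are both within $o(1)$ of $N(0,1)$ in the Lévy metric.*

**Proof** There are $e^{o(n)}$ matrices, and at most $6^m=e^{o(n)}$ signs and partitions for each. It therefore suffices to obtain failure probability $e^{-\Omega(n)}$ for each fixed accuracy. The accuracy can then tend to zero slowly. For the first claim, use the singular value bound.

For the second, condition on the $u_k$ with $k\in M\cup T$. By the first claim, we may assume that the Gram matrix of their directions has norm at most 2. The vectors
$$g_j=(\sigma_j\sigma_k\,u_j^\top u_k/\|u_k\|)_{k\in M\cup T},\qquad j\in J,$$
are then independent and Gaussian, with standard marginals and covariance at most $2I$.

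For a 1-Lipschitz function $f$, the average of $f(g_{jk})$ over $M$, or over $T$, deviates from its standard normal mean by more than $\delta$ with probability at most $2e^{-\delta^2\epsilon m/4}$. Finitely many such functions control the Lévy distance to any fixed accuracy. So each $j$ fails with probability $e^{-\Omega(m)}$, and all $j\in J$ fail with probability $e^{-\Omega(m^2)}=e^{-\Omega(n)}$. Finally, $\sqrt n\,\sigma_j\sigma_kA_{jk}=(1+o(1))g_{jk}$ by the first claim. ■

**Proof of Theorem 5, part 1** Choose $\epsilon>0$ so small that
$$(1-\epsilon)^2(1-2\epsilon)\,a\,\big(\varphi(\tau+\epsilon)-\varphi(1/\epsilon)\big)>1.\tag{7}$$
Suppose that, for infinitely many $n$, some sample satisfies the conclusions of Lemma 14 and has a retainable set $S$ of the stated kind. We derive a contradiction along this sequence. Note that $A_{kk|Z}=1+o(1)$ and $Q(Z)=(1+o(1))\|b_Z\|^2$ uniformly.

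Retainability gives $b_k\ne0$, so we may change signs to make all $b_k$ positive. Let $J$ and $T$ index the $\lceil\epsilon m\rceil$ smallest and largest values, and let $M$ index the rest. Take $j\in J$ from Lemma 14 and put $R_n=\max_{k\in M}b_k/b_j$. Passing to a subsequence, either $R_n$ is bounded or it tends to infinity.

*Case 1: $R_n$ is bounded.* Let $F=\{k\in M:\tau+\epsilon\le\sqrt nA_{jk}\le1/\epsilon\}$. By the choice of $j$, for large $n$ we have $|F|\le\kappa\sqrt n$ and $|M\setminus F|\ge|M|/2$. Moreover,
$$\sum_{k\in F}A_{jk}\to(1-2\epsilon)\,a\,\big(\varphi(\tau+\epsilon)-\varphi(1/\epsilon)\big).$$
Lemma 9 applies with $\Lambda$ bounded and $\xi=o(1)$. Without a crossing, its set $Z$ would omit only $o(\sqrt n)$ members of $F$. Since $b_k\ge b_j$ on $F$, its second inequality would contradict (7).

So there is a crossing, and $|b_{j|Z}|=O(b_j/\sqrt n)$ by (4). Also
$$b_j-b_{j|Z}=A_{jZ}A_{ZZ}^{-1}b_Z=O(|Z|\,b_j/\sqrt n),$$
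so $|Z|=\Omega(\sqrt n)$. In the first case of (6), $V_{j,Z}\ge Q(Z\cup(M\setminus F))-Q(Z)$. In the second, $V_{j,Z}\ge Q(Z)$. Both bounds are $\Omega(\sqrt n\,b_j^2)$. Hence $|\hat\rho_{ij|Z}|=O(n^{-3/4})$, contradicting retainability.

*Case 2: $R_n\to\infty$.* Choose $F\subseteq\{k\in T:z/8\le\sqrt nA_{jk}\le z/4\}$ with $|F|=\Omega(\sqrt n)$ and $|F|\le\kappa\sqrt n$. Lemma 10, with $K=2$, $\mu=z/(8\sqrt n)$ and $\theta=R_n$, gives a crossing $(Z,k)$.

Put $Z'=Z$ in the first case of (6), and $Z'=Z\cup k$ in the second. By (5), $V_{j,Z'}\ge b_{k|Z}^2/A_{kk|Z}$. The first inequality of (4) then gives
$$|\hat\rho_{ij|Z'}|\le(1+o(1))|A_{jk|Z}|\le(1+o(1))\frac z{2\sqrt n},$$
again a contradiction. ■

**Proof of Theorem 5, part 2** Given $u_j$, the entries $\sqrt nA_{jk}$, $k\ne j$, are independent centered normals of variance $1+o(1)$. Concentration and a union bound over $j$ give, uniformly,
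$$\sum_{k\ne j}A_{jk}=o(1),\qquad\sum_{k\ne j}A_{jk}^2=O(m/n),$$
$$\frac1m\sum_{k\ne j}(\sqrt nA_{jk}-\tau)_+=\varphi(\tau)-\tau(1-\Phi(\tau))+o(1).$$
For children, $b_k$ is the sample regression coefficient on the hub. For parents, $b_k=\beta\sum_lA_{kl}+\langle x_k,e\rangle$. In both cases $b_k=\beta+o(1)$ uniformly. Since $\|A-I\|=o(1)$ and $m^2/n$ is bounded, the Cauchy-Schwarz inequality gives
$$b_{j|Z}/\beta=1-\sum_{k\in Z}A_{jk}+o(1)$$
uniformly in $j$ and $Z$.

For $|Z|\le\kappa\sqrt n$, the definition of $\tau$ implies $\tau|Z|\le\tau a(1-\Phi(\tau))\sqrt n$. Consequently,
$$\sum_{k\in Z}A_{jk}\le\frac{\tau|Z|+\sum_{k\ne j}(\sqrt nA_{jk}-\tau)_+}{\sqrt n}\le\Psi(a,\kappa)+o(1).$$
Thus $|b_{j|Z}|$ is bounded away from zero. Since $V_{j,Z}=O(m)$, the claim follows from (6). ■

### A.4 Remaining Proofs

**Proof of Proposition 6** Let $q=\lfloor n/2\rfloor$, and let $G_0,\dots,G_q$ be independent standard normal. Define the target $Y$ and the members of $S$ by
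$$Y=\sum_{l=0}^q2^{-l}G_l,\qquad X_k=\sum_{l=0}^{q-1}(\epsilon k)^lG_l\quad(1\le k\le q).$$
This vector is nondegenerate for $\epsilon>0$, by the Vandermonde determinant.

Fix the sample of the $G_l$ and let $\epsilon\to0$. Taking divided differences shows that the span of any $t$ of the columns $x_k$ converges to the span of the columns of $G_0,\dots,G_{t-1}$. So every $|\hat\rho_{Yj|Z}|$ with $|Z|=t$ converges to the absolute sample partial correlation of $Y$ and $G_t$ given $G_0,\dots,G_{t-1}$.

There are only $q$ such limits. Each has population value at least $\sqrt3/2$ and at least $n/2$ degrees of freedom. With probability tending to one, they all exceed $0.6$. Choose $\epsilon=\epsilon(n)$ sufficiently small. ■

**Proof of Theorem 7** Put $\zeta_n=(\pi_A/2\pi_0)\sqrt{2\pi/n}$. By (1), every posterior is at least $(1-o(1))\zeta_n$. For $|Z|=O(\sqrt n)$ and bounded $w$,
$$P(w/\sqrt n)=(1+o(1))\,\zeta_ne^{w^2/2}.\tag{8}$$
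Choose a true edge and a pair of children uniformly at random. For the pair of children, the marginal posterior tends to one. Both one-sided CPPDs are therefore given by conditioning on the hub, and equal (8) with $w$ converging in distribution to $N(0,1)$. Their product is $O_P(\zeta_n^2)$.

For the true edge, the child's CPPD tends to one, and the hub's CPPD is at least $(1-o(1))\zeta_n$. So the product ranks the true edge higher with probability tending to one.

For the minimum, fix $z>0$. Consider the children $j$ with $|\hat\rho_{hj|Z}|>z/\sqrt n$ for every set $Z$ of at most $3\sqrt n$ other children. Any $\lceil3\sqrt n\rceil$ of them would form a retainable set. Since $3>\sqrt{2\pi}$, Theorem 5 shows that they number $O(\sqrt n)=o(q)$ with probability tending to one.

By (8), every other child has hub-side CPPD at most $(1+o(1))\zeta_ne^{z^2/2}$. The probability that the true edge ranks at least as high as the non-edge thus has upper limit at most $2\Phi(z)-1$. Let $z\to0$. The two expected areas tend to one and zero, which implies convergence in probability. ■

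**Proof of Proposition 8** Since $\log q=o(n)$, all sample partial correlations of order at most one converge uniformly in probability. The hub and a child have correlation $\varrho$ marginally, and $\varrho_1$ given another child. Two children have correlation $\varrho^2$ marginally, and zero given the hub. The assumption $\varrho^2\le1/2$ gives $I(\varrho)>I(\varrho_1)>I(\varrho^2)$.

By (1), each of these tests has $1-P=e^{-n(I(\rho)+o(1))}$, where $\rho$ is the population value. One minus a joint CPPD therefore has the smallest exponent among the tests involved.

The first edge added joins the hub to a child. Its one-sided values are equal, so both ends become aware of it. Suppose inductively that only true edges have been added and that the hub is aware of this child alone. Every missing true edge has exponent $I(\varrho_1)>\theta_1$, and every false edge has exponent at most $I(\varrho^2)$. So a true edge is added next. The child's CPPD exceeds the hub's by $e^{-n(I(\varrho_1)+o(1))}>\omega$, and only the child becomes aware.

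Once all true edges are present, every child is aware of the hub. Every false edge then has exponent zero, so forward selection stops. All true edges have joint CPPD above $\gamma$, and backward elimination removes none. ■
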